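# A nonmonotone Armijo-type line search for semismooth unconstrained optimization: memory and stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract** The global convergence theorem of Amini, Ahookhosh and Nosratipour for their nonmonotone Armijo rule assumes a Lipschitz continuous gradient. We extend it to locally Lipschitz nonconvex functions, replacing the gradient by one Clarke subgradient and leaving the acceptance test unchanged. All results concern runs in which every backtracking loop terminates. For a semismooth objective and scaled negative subgradient directions, memory $N$ and weight $\eta$ force every limit point to have a subgradient of norm $O(G/\sqrt{1+\eta N})$, where $G$ is the largest subgradient norm at that point. The underlying inequality is sharp for all values of the line search parameters. A companion estimate for general gradient-related directions contains the original theorem. In the semismooth setting with scaled negative subgradient directions, we also obtain exact stationarity: if the weights stay away from zero and the memory grows to infinity, while every value is eventually discarded, then all limit points of the iterates attaining the reference maximum are Clarke stationary. Finally, for bounded memory and weights bounded away from one, the Kurdyka–Łojasiewicz property at a limit point implies convergence of the whole sequence.

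**Keywords** Unconstrained optimization · Armijo-type line search · Nonmonotone technique · Semismooth function · Global convergence

## 1 Introduction

We study the problem

$$\text{Minimize } f(x),\qquad x\in\mathbf R^n, \tag{1}$$

where $f:\mathbf R^n\to\mathbf R$ is locally Lipschitz and need not be convex or differentiable. A line search method for (1) has the form $x_{k+1}=x_k+\alpha_kd_k$. For smooth $f$, write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. The steplength is commonly the first of the numbers $s,s\rho,s\rho^2,\dots$ that satisfies

$$f(x_k+\alpha d_k)\le R_k+\delta\alpha g_k^Td_k, \tag{2}$$

where $s>0$ and $\rho,\delta\in(0,1)$. The choice $R_k=f_k$ is the rule of Armijo [4]. Grippo, Lampariello and Lucidi [13] replaced $f_k$ by

$$F_k=\max_{0\le j\le m(k)}f_{k-j},\qquad m(0)=0,\quad 0\le m(k)\le m(k-1)+1, \tag{3}$$

with $m(k)\le N$. Dai [10] analyzed this rule further, and Zhang and Hager [24] proposed an averaged alternative. Amini, Ahookhosh and Nosratipour [2] used the convex combination

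$$R_k=\eta_kF_k+(1-\eta_k)f_k,\qquad \eta_k\in[0,1], \tag{4}$$

with directions satisfying, for positive constants $c_1$ and $c_2$,

$$g_k^Td_k\le-c_1\|g_k\|^2,\qquad \|d_k\|\le c_2\|g_k\|. \tag{5}$$

Their main result [2, Theorem 1] concerns a twice continuously differentiable $f$ with a bounded level set and a Lipschitz gradient. It states that $\|g_k\|\to0$ and that no limit point is a local maximizer.

Later work has weakened the smoothness needed by nonmonotone methods. Kanzow and Mehlitz [16] removed global Lipschitz continuity from the analysis of proximal gradient methods. Convergence of the whole sequence under the Kurdyka–Łojasiewicz (KL) property is proved in [20, 21, 25], using a relative error condition or a locally Lipschitz gradient. Closest to our setting are the nonmonotone subgradient methods of Aragón-Artacho et al. [3] and of Kanzow and Lehmann [15] for upper-$C^2$ functions; see also [14]. For general nonsmooth functions, three difficulties remain:

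- For an upper-$C^2$ function, the negative of every nonzero subgradient is a descent direction. This class excludes convex kinks, such as that of $|x|$.
- At a convex kink, a gradient method with a monotone line search can converge to a nonstationary point, as shown by Wolfe [23] and by Asl and Overton [5].
- The usual remedies change the method. They collect several gradients per iteration [8], prescribe vanishing steplengths [11], or, for convex functions, add a prescribed tolerance to the acceptance test [12].

We show that the memory already present in (3) and (4) limits this failure. Suppose that $f$ is semismooth, that $d_k$ satisfies (5) and is a positive multiple of $-g_k$ for a subgradient $g_k$, and that each line search terminates. For $\eta_k=\eta$ and $m(k)=\min\{k,N\}$, Theorem 1 shows that every limit point $x_*$ satisfies

$$\rho(1+\eta N)\operatorname{dist}(0,\partial f(x_*))^2\le\max_{g,g'\in\partial f(x_*)}\left\{\delta\|g\|^2-(1-\rho)g^Tg'\right\}. \tag{6}$$

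The factor $\rho(1+\eta N)$ cannot be increased (Theorem 4). Theorem 1 also treats all directions satisfying (5), and it contains [2, Theorem 1].

In the setting of (6), with $\eta>0$, exact stationarity is obtained by letting $m(k)$ and $k-m(k)$ tend to infinity. Every limit point of the iterates attaining the maximum in (3) is then stationary (Theorem 2). To our knowledge, these are the first stationarity guarantees for the test (2)–(4) on general semismooth functions, even when $\eta_k=1$. This class includes all locally Lipschitz semialgebraic functions.

Section 2 states the algorithm and develops its convergence theory. Section 3 proves the sharpness of (6) on a test function, and Section 4 contains concluding remarks.

## 2 The nonsmooth algorithm: motivation and theory

The analysis compares two estimates near a nonstationary limit. Semismoothness bounds the remaining decrease of $f$ from below in terms of the sum of the remaining steplengths. On the other hand, each decrease stays in the reference value for $N$ iterations and lengthens the steps taken during that time. For large $N$, the two estimates are incompatible.

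Let $\partial f(x)$ denote the Clarke subdifferential. We use the following facts from [9, Chapter 2]. The set $\partial f(x)$ is nonempty, convex and compact. The map $\partial f$ is bounded on bounded sets and has a closed graph, so it is upper semicontinuous. By Lebourg's mean value theorem, $f(y)-f(x)=g^T(y-x)$ for some subgradient $g$ at a point of $[x,y]$. Put

$$v(x)=\min_{g\in\partial f(x)}\|g\|,\qquad G(x)=\max_{g\in\partial f(x)}\|g\|,$$

$$\Gamma(x)=\max_{g,g'\in\partial f(x)}\left\{\delta\|g\|^2-(1-\rho)g^Tg'\right\}.$$

A point $x$ is *stationary* if $v(x)=0$. We write $B(x,r)$ for a closed ball and $[t]_+=\max\{t,0\}$.

The method is that of [2], with a subgradient in place of the gradient.

**Algorithm 1: Nonmonotone Armijo-type line search**

**Input:** $x_0\in\mathbf R^n$, $s>0$ and $\rho,\delta\in(0,1)$.

For $k=0,1,2,\dots$:

1. Choose $g_k\in\partial f(x_k)$. If $g_k=0$, stop.
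2. Choose $d_k$, $m(k)$ and $\eta_k$, and compute $R_k$ from (3) and (4).
3. Let $\alpha_k$ be the first of $s,s\rho,s\rho^2,\dots$ satisfying (2).
4. Set $x_{k+1}=x_k+\alpha_kd_k$.

The following assumptions hold throughout this section.

**(A1)** The function $f$ is locally Lipschitz.

**(A2)** The directions satisfy (5), every backtracking loop terminates, and the sequence $\{x_k\}$ is infinite.

If the algorithm stops in Step 1, it has found a stationary point. Step 3 terminates in each of the following cases:

- $R_k>f_k$;
- $f$ is differentiable at $x_k$ and $g_k=\nabla f(x_k)$;
- $g_k$ is the subgradient of least norm and $d_k$ is a positive multiple of $-g_k$.

The first two cases are immediate. In the third, the Clarke directional derivative is $\max_{g\in\partial f(x_k)}g^Td_k=g_k^Td_k<\delta g_k^Td_k$.

We call $f$ *semismooth at $x$* if

$$\max_{g\in\partial f(y)}\left|f(y)-f(x)-g^T(y-x)\right|=o(\|y-x\|)\qquad\text{as }y\to x. \tag{7}$$

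This expansion follows from Mifflin's definition [17, 19] and underlies Norkin's generalized differentiability [18]. It holds everywhere for $C^1$ functions, convex functions, and their sums and compositions [17]. It also holds for every locally Lipschitz function definable in an o-minimal structure [6].

Let $l(k)\in[k-m(k),k]$ be an index with $f_{l(k)}=F_k$, and set

$$p_k=x_{k+1}-x_k,\qquad \Delta_k=-\delta g_k^Tp_k>0,\qquad S_k=F_k-f_k\ge0.$$

By (5), with $\sigma=\delta c_1/c_2$ and $\sigma'=\sigma/(sc_2)$,

$$\|p_k\|\le sc_2\|g_k\|,\qquad \Delta_k\ge\sigma\|g_k\|\|p_k\|\ge\sigma'\|p_k\|^2. \tag{8}$$

Let $\theta_k$ be the angle between $d_k$ and $-g_k$, so that $\cos\theta_k\ge c_1/c_2$. Orthogonal decomposition along $g_k$ gives

$$p_k=-t_k(g_k+\xi_k),\qquad \|\xi_k\|=\|g_k\|\tan\theta_k,\qquad \Delta_k=\delta t_k\|g_k\|^2, \tag{9}$$

where $\xi_k\perp g_k$ and $c_1\alpha_k\le t_k\le c_2\alpha_k$. We also define

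$$\tau=\limsup_{k\to\infty}\tan\theta_k,\qquad \eta_*=\liminf_{k\to\infty}\eta_k,\qquad N_*=\liminf_{k\to\infty}m(k).$$

In particular, $\tau=0$ for scaled negative subgradient directions, including safeguarded Barzilai–Borwein directions.

If $\alpha_k<s$, the trial point $\tilde x_k=x_k+p_k/\rho$ was rejected. Hence

$$f(\tilde x_k)>f_k+\eta_kS_k-\Delta_k/\rho. \tag{10}$$

We begin with two elementary facts.

**Lemma 1** *The sequence $\{F_k\}$ is non-increasing and $f_{k+1}\le F_k-\Delta_k$. If $x_*$ is a limit point of $\{x_k\}$, then:*

*(a) $F_\infty=\lim_kF_k$ is finite;*

*(b) if $\sum_{k:\,x_k\in B(x_*,r)}\|p_k\|<\infty$ for some $r>0$, then $\sum_k\|p_k\|<\infty$ and $x_k\to x_*$.*

*Proof* Since $R_k\le F_k$, condition (2) gives $f_{k+1}\le F_k-\Delta_k$. By (3), $F_{k+1}\le\max\{F_k,f_{k+1}\}=F_k$. The inequality $F_k\ge f_k$ gives $F_\infty\ge f(x_*)$, which proves (a).

For (b), choose $k_0$ such that both $\|x_{k_0}-x_*\|$ and the part of the given sum with $k\ge k_0$ are less than $r/2$. By induction, all later iterates lie in $B(x_*,r)$. The sequence therefore has finite length, and its limit is $x_*$. □

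The next lemma is a local form of the backward induction of Grippo et al. [13].

**Lemma 2** *Suppose that $m(k)\le N$ for all $k$, and let $x_*$ be a limit point of $\{x_k\}$. Then $F_k>F_\infty=f(x_*)$ for all $k$, and $x_*$ is not a local maximizer. If $v(x_*)>0$, then $x_k\to x_*$.*

*Proof* For a given $k$, let $l=l(k+N+1)$, so that $k+1\le l\le k+N+1$. Put $h_j=F_k-f_j\ge0$ for $k\le j\le l$. By Lemma 1,

$$h_l=F_k-F_{k+N+1},\qquad \Delta_j\le h_{j+1}\quad(k\le j<l). \tag{11}$$

In particular, $F_k-F_{k+N+1}\ge\Delta_{l-1}>0$, so $F_k>F_\infty$.

Let $K$ be a bounded set. By (8) and the boundedness of $\partial f$ on bounded sets, one fixed ball contains $x_k,\dots,x_{k+N+1}$ whenever $x_k\in K$. If $L$ is a Lipschitz constant of $f$ on this ball, then, for such $k$,

$$h_j\le h_{j+1}+L\|p_j\|\qquad(k\le j<l). \tag{12}$$

We have $h_l\to0$, and $\|p_j\|^2\le h_{j+1}/\sigma'$ by (8) and (11). Applying (12) at most $N+1$ times gives

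$$F_k-f_k\to0,\qquad p_k\to0,\qquad x_l-x_k\to0 \tag{13}$$

as $k\to\infty$ with $x_k\in K$. Along a subsequence converging to $x_*$, this gives $f(x_*)=F_\infty$ and $x_l\to x_*$. Since $f(x_l)=F_{k+N+1}>f(x_*)$, the point $x_*$ is not a local maximizer.

Now let $v(x_*)>0$. Choose $r,v_0>0$ such that $v\ge v_0$ on $K=B(x_*,2r)$. By (13), if $k$ is large and $x_k\in B(x_*,r)$, then $x_k,\dots,x_{k+N+1}$ all lie in $K$. For these $k$, relations (8), (11) and (12) give

$$\|p_j\|\le\frac{h_{j+1}}{\sigma v_0},\qquad h_j\le\left(1+\frac L{\sigma v_0}\right)h_{j+1}\qquad(k\le j<l).$$

Consequently,

$$\|p_k\|\le\frac1{\sigma v_0}\left(1+\frac L{\sigma v_0}\right)^N(F_k-F_{k+N+1}).$$

The right-hand side is summable, so Lemma 1(b) applies. □

We now prove the first of the two estimates described above. It does not involve a line search.

**Lemma 3** *Let $f$ be semismooth at $y_*$, and let $y_j\to y_*$, where*

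$$y_{j+1}=y_j-t_j(w_j+\zeta_j),\qquad t_j>0,\quad w_j\in\partial f(y_j). \tag{14}$$

*Suppose that $\limsup_j\|\zeta_j\|\le\varepsilon$ and $v(y_*)>2\varepsilon$. Then $T_j=\sum_{i\ge j}t_i$ is finite. If $\Lambda\ge0$ and $f(y_j)-f(y_*)\le\Lambda T_j$ for all large $j$, then*

$$(v(y_*)-2\varepsilon)^2\le\Lambda.$$

*Proof* Write $v=v(y_*)$ and fix $\varepsilon'\in(\varepsilon,v/2)$. Let $u$ be the unit vector in the direction of the element of least norm of $\partial f(y_*)$. By convexity, $u^Tg\ge v$ for all $g\in\partial f(y_*)$. Upper semicontinuity gives $u^T(w_j+\zeta_j)\ge v-\varepsilon'$ for large $j$. Summing (14), we find that $T_j$ is finite and, for large $j$,

$$D_j:=\|y_j-y_*\|\ge u^T(y_j-y_*)\ge(v-\varepsilon')T_j>0. \tag{15}$$

By (7) and (15), for large $j$,

$$(w_j+\zeta_j)^T(y_j-y_*)\le f(y_j)-f(y_*)+\varepsilon'D_j\le\left(\frac\Lambda{v-\varepsilon'}+\varepsilon'\right)D_j.$$

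The Cauchy–Schwarz inequality now yields

$$D_{j+1}\ge\frac{(y_j-y_*)^T(y_{j+1}-y_*)}{D_j}\ge D_j-t_j\left(\frac\Lambda{v-\varepsilon'}+\varepsilon'\right).$$

Summing this inequality and using (15) again, we obtain

$$(v-\varepsilon')T_j\le D_j\le\left(\frac\Lambda{v-\varepsilon'}+\varepsilon'\right)T_j.$$

Thus $\Lambda\ge(v-\varepsilon')(v-2\varepsilon')\ge(v-2\varepsilon')^2$. Letting $\varepsilon'\downarrow\varepsilon$ completes the proof. □

The second estimate uses the memory. No upper bound on $m(k)$ is needed here.

**Lemma 4** *Suppose that $x_k\to x_*$ and that $f$ is semismooth at $x_*$. Let $\eta\ge0$ and the integer $M\ge0$ satisfy $\eta_k\ge\eta$ and $m(k)\ge M$ for all large $k$. Then, with $v$, $G$ and $\Gamma$ evaluated at $x_*$,*

$$v\le2\tau G+\sqrt{\frac{[\Gamma+(1-\rho)\tau G^2]_+}{\rho(1+\eta M)}}.$$

*Proof* We may assume that $v>2\tau G$. Since $\limsup_k\|\xi_k\|\le\tau G$, Lemma 3 shows that $T_k=\sum_{j\ge k}t_j$ is finite. Hence $\alpha_k\to0$, inequality (10) holds for large $k$, and $\tilde x_k\to x_*$.

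By the mean value theorem, there is a subgradient $g_k'$ at a point of $[x_{k+1},\tilde x_k]$ such that

$$f(\tilde x_k)=f_{k+1}-\frac{1-\rho}\rho\,t_k(g_k+\xi_k)^Tg_k'.$$

Substitution in (10) gives

$$f_k-f_{k+1}+\eta_kS_k<\frac{t_k}\rho\left[\delta\|g_k\|^2-(1-\rho)(g_k+\xi_k)^Tg_k'\right].$$

The sequences $\{g_k\}$ and $\{g_k'\}$ are bounded, and their limit points belong to $\partial f(x_*)$. Therefore, for any $A>[\Gamma+(1-\rho)\tau G^2]_+$ and all large $k$,

$$f_k-f_{k+1}+\eta S_k\le At_k/\rho. \tag{16}$$

Suppose that $\eta>0$. Then (16) gives $S_k\to0$, so $F_\infty=f(x_*)$. For large indices, $m(\cdot)\ge M$ implies both $f_j\le F_{j+M}$ and $F_j\ge f_k$ for $k\le j\le k+M$. It follows that

$$\sum_{j\ge k}S_j\ge\sum_{j\ge k}(F_j-F_{j+M})=\sum_{j=k}^{k+M-1}(F_j-F_\infty)\ge M(f_k-f(x_*)).$$

Summing (16), we arrive at

$$(1+\eta M)(f_k-f(x_*))\le AT_k/\rho.$$

For $\eta=0$, this inequality follows from (16) directly. Now apply Lemma 3 with $\varepsilon=\tau G$ and $\Lambda=A/(\rho(1+\eta M))$, and let $A$ decrease to $[\Gamma+(1-\rho)\tau G^2]_+$. □

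To state the main result, we measure the size of a convex kink by

$$\omega(x)=\limsup_{\substack{y,z\to x\\ y\ne z}}\ \max_{g\in\partial f(y)}\frac{[f(z)-f(y)-g^T(z-y)]_+}{\|z-y\|}.$$

The mean value theorem gives $\omega(x)\le\operatorname{diam}\partial f(x)$, so $\omega$ vanishes for $C^1$ functions. It also vanishes for upper-$C^2$ functions, for which the numerator is locally $O(\|z-y\|^2)$.

**Theorem 1** *Suppose that (A1) and (A2) hold and that $m(k)\le N$ for all $k$. Let $x_*$ be any limit point of $\{x_k\}$, and evaluate $v$, $G$, $\Gamma$ and $\omega$ at $x_*$.*

*(a) The point $x_*$ is not a local maximizer, and*

$$v\le\frac{c_2}{(1-\delta)c_1}\,\omega.$$

*(b) If $f$ is semismooth at $x_*$, then*

$$v\le2\tau G+\sqrt{\frac{[\Gamma+(1-\rho)\tau G^2]_+}{\rho(1+\eta_*N_*)}}. \tag{17}$$

*If in addition $\tau=0$, then*

$$\rho(1+\eta_*N_*)\,v^2\le\Gamma\le(1-\rho+\delta)G^2. \tag{18}$$

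*Proof* Lemma 2 excludes local maximizers, and the second inequality in (18) follows from the definition of $\Gamma$. If $v=0$, then $\Gamma\ge0$ and the other inequalities are trivial.

Let $v>0$. By Lemma 2, $x_k\to x_*$. Since $\liminf_k\|g_k\|\ge v$ and $\|d_k\|\ge c_1\|g_k\|$, we have $\alpha_k\to0$. For large $k$, relations (10) and (5) give

$$f(\tilde x_k)-f_k-g_k^T(\tilde x_k-x_k)>-(1-\delta)g_k^T(\tilde x_k-x_k)\ge(1-\delta)\frac{c_1}{c_2}\|g_k\|\|\tilde x_k-x_k\|.$$

Dividing by $\|\tilde x_k-x_k\|$ and taking the upper limit proves (a).

For (b), apply Lemma 4 with $M=N_*$. Take $\eta=0$ if $\eta_*=0$, and let $\eta\uparrow\eta_*$ otherwise. This proves (17). If $\tau=0$, then (17) and $v>0$ force $\Gamma>0$, and (18) follows. □

**Corollary 1** *Suppose that (A1) and (A2) hold and that $m(k)\le N$ for all $k$.*

*(a) If $f$ is $C^1$ or upper-$C^2$, every limit point is stationary. If $f$ is $C^1$ and $\{x:f(x)\le f_0\}$ is bounded, then $\|g_k\|\to0$.*

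*(b) If $f$ is piecewise affine with finitely many pieces, there is a number $N_0$, depending only on $f$, $\rho$ and $\delta$, such that every limit point is stationary whenever $\tau=0$ and $\eta_*N_*\ge N_0$.*

*Proof* In (a) we have $\omega=0$, so Theorem 1(a) gives stationarity. The last assertion of (a) follows by compactness, since $f_k\le F_k\le f_0$. In (b), $f$ is semismooth and only finitely many sets $\partial f(x)$ occur. Thus $G/v$ is bounded over the nonstationary points, and (18) excludes all of them when $\eta_*N_*$ is large. □

Theorem 1(a) and Corollary 1(a) recover both conclusions of [2, Theorem 1].

We next allow the memory to grow, so that Lemma 2 is no longer available. Its replacement rests on the following lemma. The proof uses the differential inclusion technique familiar from the analysis of subgradient methods [11, 22].

**Lemma 5** *Let $K$ be a closed ball, and suppose that $f$ is semismooth and $v>0$ at every point of $K$. For each $T>0$ there is an $\varepsilon>0$ with the following property. If $y_0,\dots,y_J\in K$ satisfy (14) and*

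$$t_j\le\varepsilon,\qquad \|\zeta_j\|\le\varepsilon,\qquad |f(y_{j+1})-f(y_0)|\le\varepsilon\qquad(0\le j<J),$$

*then $\sum_{j<J}t_j<T$.*

*Proof* Otherwise there are such sequences with $\varepsilon\to0$ and $\sum_{j<J}t_j\ge T$. Interpolate each one linearly, assigning the duration $t_j$ to its $j$th step. The resulting curves are uniformly Lipschitz on $[0,T]$. A subsequence converges uniformly to a Lipschitz curve $y:[0,T]\to K$, along which $f$ is constant.

Let $y$ be differentiable at $t\in(0,T)$, and let $\kappa>0$. By upper semicontinuity, for small $h>0$ and all sufficiently late curves of the subsequence, the slopes on $[t,t+h]$ belong to $-\partial f(y(t))+B(0,\kappa)$. This set is closed and convex, so it contains $(y(t+h)-y(t))/h$. Letting $h\to0$ and then $\kappa\to0$ gives

$$-y'(t)\in\partial f(y(t)). \tag{19}$$

By Lusin's theorem, there is a compact subset of $(0,T)$ of positive measure on which $y'$ exists and has a continuous restriction. Take a non-isolated point $t$ of this set, and let $t'\to t$ within the set, with $t'\ne t$. By (19) at $t'$ and semismoothness at $y(t)$,

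$$0=f(y(t'))-f(y(t))=-y'(t')^T(y(t')-y(t))+o(|t'-t|).$$

Dividing by $t'-t$ and passing to the limit gives $y'(t)=0$. By (19), this contradicts $v(y(t))>0$. □

**Theorem 2** *Suppose that (A1) and (A2) hold, that $f$ is semismooth everywhere, and that*

$$\tau=0,\qquad \eta_*>0,\qquad m(k)\to\infty.$$

*Then every limit point $x_*$ of $\{x_k\}$ with $f(x_*)=F_\infty$ is stationary. In particular, if also $k-m(k)\to\infty$, every limit point of $\{x_{l(k)}\}$ is stationary.*

*Proof* The second assertion follows from the first, because $l(k)\ge k-m(k)\to\infty$ and $f(x_{l(k)})=F_k$.

Suppose that $x_*$ is a limit point with $f(x_*)=F_\infty$ and $v(x_*)>0$. If $x_k\to x_*$, then Lemma 4 with $\eta=\eta_*/2$ and $M\to\infty$ gives $v(x_*)=0$. Hence the sequence does not converge to $x_*$. We can therefore choose $K=B(x_*,r)$ and $v_0,L>0$ such that infinitely many iterates lie outside $K$ and

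$$v_0\le v(x)\le G(x)\le L\qquad(x\in K).$$

From the returns of the iterates to $x_*$, we shall construct a sequence that contradicts Lemma 3.

*Step 1: Bounds on the steps.* Put $E_k=F_k-F_\infty$, so that $E_k\to0$. By Lemma 1 and (8),

$$\sigma'\|p_k\|^2\le\Delta_k\le F_k-f_{k+1}\le S_{k+1}+E_k. \tag{20}$$

For large $k$ with $x_k\in K$, relation (9) gives $\|p_k\|\le2Lt_k$ and $\Delta_k\le L^2t_k$. Moreover, $\xi_k\to0$ along these indices.

If $\alpha_k=s$, then $t_k\ge sc_1$. Otherwise (10) holds, and $\tilde x_k\in B(x_*,r+sc_2L)$. With $L'$ a Lipschitz constant of $f$ on this ball, we get

$$\eta_kS_k\le(2LL'+L^2)t_k/\rho.$$

Since $\eta_*>0$, there is a constant $c>0$ such that, for all large $k$ with $x_k\in K$,

$$c\min\{1,S_k\}\le t_k\le\frac{S_{k+1}+E_k}{\delta v_0^2}. \tag{21}$$

The upper bound here follows from (9) and (20).

*Step 2: The last part of each return.* Let $\varepsilon$ be given by Lemma 5 for $T=r/(8L)$. Choose $\varepsilon_0>0$ with

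$$2\varepsilon_0\le\min\{\varepsilon,\ \delta v_0^2\varepsilon,\ \sigma'r^2/16\}.$$

Take $k_i\to\infty$ with $x_{k_i}\to x_*$. Since $f(x_*)=F_\infty$, we have $S_{k_i}\to0$. For large $i$, let $a_i\le k_i$ be the smallest index such that

$$x_k\in K\quad\text{and}\quad S_k\le\varepsilon_0\qquad(a_i\le k\le k_i).$$

Infinitely many iterates lie outside $K$, so $a_i\to\infty$. For large $i$, we therefore have $E_k\le\varepsilon_0$ for all $k\ge a_i-1$.

It follows that $|f_k-F_\infty|=|E_k-S_k|\le\varepsilon_0$ for $a_i\le k\le k_i$. For $a_i\le k<k_i$, we also have $\|\xi_k\|\le\varepsilon$ and, by (21), $t_k\le\varepsilon$. Lemma 5 gives

$$\sum_{k=a_i}^{k_i-1}t_k<T. \tag{22}$$

Thus $\|x_{a_i}-x_{k_i}\|\le2LT=r/4$. By (20), $\|p_{a_i-1}\|\le r/4$ as well. Hence $x_{a_i-1}\in K$ for large $i$, and the minimality of $a_i$ implies

$$S_{a_i-1}>\varepsilon_0. \tag{23}$$

*Step 3: Passage to the limit.* By (21),

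$$S_{k+1}\ge c\delta v_0^2\min\{1,S_k\}-E_k\qquad(a_i-1\le k<k_i).$$

Start from (23) and use $E_k\to0$. Induction on $j$ gives positive numbers $\beta_0,\beta_1,\dots$ such that, for each fixed $j$, we have $S_{a_i+j}\ge\beta_j$ for all large $i$ with $a_i+j\le k_i$. Since $S_{k_i}\to0$, it follows that $k_i-a_i\to\infty$.

After passing to a diagonal subsequence in $i$, we may assume that, for every $j\ge0$,

$$x_{a_i+j}\to y_j\in K,\qquad g_{a_i+j}\to w_j\in\partial f(y_j),\qquad t_{a_i+j}\to\hat t_j.$$

Then $S_{a_i+j}\to F_\infty-f(y_j)\ge\beta_j>0$. Relations (9), (21) and (22) give

$$y_{j+1}=y_j-\hat t_jw_j,\qquad \hat t_j\ge c\min\{1,F_\infty-f(y_j)\}>0,\qquad \sum_j\hat t_j\le T.$$

Consequently, $y_j$ converges to some $y_*\in K$, and $f(y_*)=F_\infty>f(y_j)$ for all $j$. Lemma 3, applied with $\zeta_j=0$ and with both of its constants $\varepsilon$ and $\Lambda$ equal to zero, gives $v(y_*)^2\le0$. This contradicts $v(y_*)\ge v_0$. □

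Theorem 2 allows, for example, $m(k)=\lfloor k/2\rfloor$, and the initial trial step $s$ remains fixed. Suppose that all its hypotheses hold and that the level set $\{x:f(x)\le f_0\}$ is bounded. Then the distance from $x_{l(k)}$ to the set of stationary points tends to zero. If, moreover, every stationary point is a global minimizer, then $F_k\to\min f$ and hence $f_k\to\min f$.

We finally return to bounded memory and consider the whole sequence. The function $f$ has the *KL property at $x_*$* if there are $r,\varepsilon>0$ and a continuous concave function $\varphi:[0,\varepsilon)\to[0,\infty)$, with $\varphi(0)=0$ and a positive continuous derivative on $(0,\varepsilon)$, such that

$$\varphi'(f(x)-f(x_*))\,v(x)\ge1 \tag{24}$$

whenever $x\in B(x_*,r)$ and $0<f(x)-f(x_*)<\varepsilon$. Locally Lipschitz definable functions have this property at every point [7].

The next proof adapts the length argument of Absil, Mahony and Andrews [1]. Unlike [20, 21], it needs no relative error condition, but it excludes the pure maximum rule.

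**Theorem 3** *Suppose that (A1) and (A2) hold, and that $m(k)\le N$ and $\eta_k\le\eta_{\max}<1$ for all $k$. If $f$ has the KL property at a limit point $x_*$ of $\{x_k\}$, then $\sum_k\|x_{k+1}-x_k\|<\infty$ and $x_k\to x_*$.*

*Proof* By Lemma 2, $E_k=F_k-f(x_*)$ is positive and decreases to zero. Fix $k$ and put $h_j=F_k-f_j\ge0$ for $j\ge k$. Conditions (2) and (4), together with $F_j\le F_k$, give

$$h_{j+1}\ge(1-\eta_{\max})h_j+\Delta_j.$$

Iterating up to the index $l(k+N+1)$, we obtain

$$E_k-E_{k+N+1}\ge c(S_k+\Delta_k),\qquad c=(1-\eta_{\max})^{N+1}. \tag{25}$$

Let $x_k\in B(x_*,r)$, with $k$ so large that $E_k<\varepsilon$. If $f_k-f(x_*)\ge E_k/2$, then (24) gives $\|g_k\|\ge1/\varphi'(E_k/2)$. By (8), (25) and concavity,

$$\|p_k\|\le\frac{\varphi'(E_k/2)}{c\sigma}(E_k-E_{k+N+1})\le\frac2{c\sigma}\left[\varphi(E_k/2)-\varphi(E_{k+N+1}/2)\right].$$

Otherwise $S_k>E_k/2$. Then (25) gives both $\Delta_k\le E_k/c$ and $E_k\le(2/c)(E_k-E_{k+N+1})$. By (8),

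$$\|p_k\|\le\sqrt{\frac{E_k}{c\sigma'}}\le\frac4{c\sqrt{c\sigma'}}\left(\sqrt{E_k}-\sqrt{E_{k+N+1}}\right).$$

Both upper bounds are nonnegative and summable over all large $k$. Lemma 1(b) completes the proof. □

## 3 Exact results on a test function

We examine Theorem 1 on the function

$$f(x)=a|x^{(1)}|+bx^{(2)},\qquad x\in\mathbf R^2,\quad a,b>0, \tag{26}$$

of the type used by Asl and Overton [5] to study monotone line searches. It has no stationary point. On the line $x^{(1)}=0$, we have $\partial f(x)=[-a,a]\times\{b\}$, so

$$v=b,\qquad \Gamma=\delta(a^2+b^2)+(1-\rho)(a^2-b^2).$$

The inequality $\rho(1+\eta N)b^2\le\Gamma$ is therefore equivalent to $b\le b_*$, where

$$b_*=a\sqrt{\frac{1-\rho+\delta}{1-\delta+\rho\eta N}}.$$

**Theorem 4** *Fix $s>0$, $\rho,\delta\in(0,1)$, $\eta\in[0,1]$ and an integer $N\ge0$. Consider the runs of Algorithm 1 on (26) that satisfy (A2), with $\eta_k=\eta$, $m(k)=\min\{k,N\}$ and $d_k=-\lambda_kg_k$, where $\{\lambda_k\}$ lies in a compact subset of $(0,\infty)$.*

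*(a) If $b>b_*$, no such run has a limit point.*

*(b) If $0<b<b_*$, some such run converges to the origin, and $f$ is differentiable at all its iterates.*

*Consequently, the factor $\rho(1+\eta N)$ in (6) cannot be replaced by a larger number.*

*Proof* Theorem 1(a) excludes limit points with $x^{(1)}\ne0$. If $b>b_*$, inequality (18) excludes the others. This proves (a).

Let $b<b_*$. Then $(1-\delta)b^2<(1+\delta)a^2$, so

$$\mu:=a^2-b^2+\delta(a^2+b^2)>0,\qquad \frac\Gamma\rho-\delta(a^2+b^2)=\frac{1-\rho}\rho\,\mu>0.$$

For $q\in(0,1)$, define

$$P(q)=\frac{a^2}{1+q}+\frac{b^2}{1-q},\qquad W(q)=P(q)\left[1-q+\eta(q^{-N}-1)\right].$$

As $q\to1$, we have $W(q)\to(1+\eta N)b^2<\Gamma/\rho$. As $q\to0$, the lower limit of $W(q)$ is at least $a^2+b^2$. By continuity, we can fix $q$ such that

$$\delta(a^2+b^2)<W(q)<\Gamma/\rho. \tag{27}$$

For $k\ge N$, put

$$t_k=sq^{k-N},\qquad x_k=t_k\left(\frac{(-1)^{k-N}a}{1+q},\ \frac b{1-q}\right).$$

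For $0\le k<N$, put

$$x_k=x_N+\frac{(q^{k-N}-1)f(x_N)}{a^2+b^2}\,(a,b),\qquad t_k=\frac{f(x_k)-f(x_{k+1})}{a^2+b^2}.$$

No $x_k$ lies on the line $x^{(1)}=0$, and $x_k\to0$. Direct substitution gives, for every $k\ge0$,

$$x_{k+1}=x_k-t_kg_k,\qquad f_k=sq^{k-N}P(q).$$

It remains to show that the line search produces these points.

For $k<N$, take $\lambda_k=t_k/s$. The first trial step is accepted, since $f_{k+1}=f_k-t_k\|g_k\|^2$.

For $k\ge N$, write $t_k=\lambda_ks\rho^{j_k}$ with $\lambda_k\in(\rho,1]$ and an integer $j_k\ge0$. Since $F_k=q^{-N}f_k$, we have $R_k-f_{k+1}=t_kW(q)$. For $t\ge t_k$,

$$f(x_k-tg_k)=f_{k+1}+(t-t_k)(a^2-b^2).$$

Thus the point $x_k-tg_k$, with $t\ge t_k$, passes the test (2) exactly when

$$(t-t_k)(a^2-b^2)+\delta t(a^2+b^2)\le t_kW(q).$$

The left-hand side increases in $t$, because $\mu>0$. It equals $\delta t_k(a^2+b^2)$ at $t=t_k$ and $t_k\Gamma/\rho$ at $t=t_k/\rho$. By (27), the value $t_k$ is accepted and every $t\ge t_k/\rho$ is rejected. Hence $\alpha_k=s\rho^{j_k}$, which proves (b).

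Finally, $\rho(1+\eta N)b^2/\Gamma\to1$ as $b\uparrow b_*$, which proves the last assertion. □

A bounded level set does not improve (6). Indeed, for large $C$ the coercive convex function $\max\{f(x),\|x\|-C\}$ agrees with (26) on a ball containing all the iterates and trial points constructed above.

For the values $\delta=10^{-4}$ and $\rho=0.5$ used in [2], the threshold $b_*/a$ is about $0.71$ for the monotone rule. With $\eta=0.5$, it is about $0.38$ for $N=10$ and $0.14$ for $N=100$.

The same function shows that some dependence on $\tau$ is necessary in (17). Start off the line $x^{(1)}=0$ and take

$$d_k=-\lambda_k\left(a\operatorname{sign}x_k^{(1)},\,0\right),$$

where $\lambda_k\in[1,2]$ avoids the countably many values that place a trial point on this line. Then (A2) holds and $\tau=b/a$. The second coordinate is constant and $f_k\le f_0$, so the sequence is bounded. Each of its limit points has $v\ge b=\tau a$, whatever the memory.

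## 4 Concluding remarks

We have extended the global convergence theorem of [2] to locally Lipschitz objectives, for runs in which the line searches terminate. For semismooth functions and directions asymptotically parallel to the negative subgradient, bounded memory gives the sharp inequality (18) at every limit point. Under the hypotheses of Theorem 2, growing memory gives exact stationarity at the limit points of the reference iterates. With bounded memory, a fixed positive weight on the current function value gives convergence of the whole sequence whenever the KL property holds at a limit point.

The results are asymptotic and give no iteration bound. Theorem 2 makes no assertion about limit points below the level $F_\infty$. It also remains open whether a comparable gain from memory holds for quasi-Newton directions, whose angle with the negative subgradient need not tend to zero.
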